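\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{appendix}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dreg}{\textup{D-Regret}}

\title{A Short Proof of the Dynamic Regret Bound\\ for Restarted Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the dynamic regret bound of Fei, Yang, Wang and Xie for POWER, a policy optimization algorithm for episodic MDPs with adversarial rewards and unknown transitions. We prove the bound, for the same algorithm and parameters and in all three regimes of non-stationarity, from three short lemmas that rely only on Hoeffding's inequalities. The main step is to add up the value functions over a restart period before applying the Bellman equation. A three-line recursion then accounts for both the policy update and the drift of the optimal policies, without a performance difference lemma or a comparison of visitation measures. The original proof tacitly keeps the initial state fixed. We show that the bound is false without this condition, and we give the extra term needed for arbitrary initial states. We also show that the companion bound for POWER++ fails for the printed update rule, and we prove it for a corrected rule.
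\end{abstract}

\section{Introduction}\label{sec:intro}

When the rewards of a Markov decision process (MDP) change between episodes, every fixed policy may do badly. A reinforcement learning algorithm is then better judged by its dynamic regret, which compares it in each episode with a policy that is optimal for that episode.

Fei, Yang, Wang and Xie \cite{fei} bounded the dynamic regret of an algorithm called POWER. It runs exponential weights at every state on optimistic action values, and it resets the weights periodically. Their main theorem gives a regret of $\tilde O(T^{1/2}+T^{2/3}P_T^{1/3})$ over $T$ steps, up to factors depending on the size of the MDP, where $P_T$ is the path length of the optimal policies. The proof takes ten lemmas. It writes the regret as a sum of expectations along trajectories of the optimal policies, and much of the work goes into controlling how the law of these trajectories changes over time.

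We show that this law need not be considered at all. Sum the gap between the optimal and the estimated value over one restart period, and take the worst state. Since the transition kernel is the same in every episode, it commutes with the sum. The resulting number therefore obeys a scalar backward recursion, in which each step adds the regret of exponential weights and the drift at that step. What remains is a standard estimate of the cost of optimism.

\paragraph{Our contributions.}
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem 1]{fei} in about two pages (Theorem~\ref{thm:power}, proved in Appendices~\ref{sec:lemmas} and~\ref{sec:proof_power}). It has explicit constants and saves a factor $H$ in the drift term.
\item We settle the role of the initial state. The model of \cite{fei} lets it vary arbitrarily, but the proof there needs it to be constant between restarts. Without that condition the stated bound is false (Proposition~\ref{prop:counter}(a)). Our theorem allows arbitrary initial states, and gives exactly the stated bound when the condition holds.
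\item We prove the bound of \cite[Theorem 2]{fei} for a corrected version of POWER++ (Theorem~\ref{thm:powerpp}). It does not hold for the printed version (Proposition~\ref{prop:counter}(b)).
\end{itemize}

\paragraph{Related work.}
Running an expert algorithm at each state goes back to \cite{evendar}, and was combined with optimistic evaluation in \cite{cai,shani}. The work of \cite{zhong} extends restarted policy optimization to linear kernel MDPs with changing transitions. The work of \cite{zhao} studies dynamic regret through occupancy measures, and \cite{li23,li24} obtain a better dependence on the path length than POWER, using other algorithms. Sharper static regret bounds, also for other algorithms, appear in \cite{tiapkin,schlisselberg}. The shortest analyses of the policy update that we know are those of \cite{shani,jonckheere}, which combine a performance difference lemma with a regret bound for experts. The latter also covers tracking regret when exact value functions are available.

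Our ingredients have precedents. Backward recursions driven by per-state regrets are used for Markov games in \cite{bai} and \cite[Lemma C.2]{zhang}. Applying the Bellman operator to sums of iterates is familiar from regularized dynamic programming \cite{azar,vieillard}. We analyze exponential weights as in \cite[Section 2.2]{cbl}; it is noted in \cite{jonckheere} that this is shorter than telescoping KL divergences. The union bound in Lemma~\ref{lem:error} is the one behind the $\ell_1$ deviation inequality of \cite{weissman}, and the counting in Lemma~\ref{lem:mtg} is as in \cite{jaksch}. The tuning of the restart length is that of \cite{besbes,fei}. What we add is the use of one recursion for both the policy update and the moving comparator, together with the two counterexamples.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. Logarithmic factors are hidden in $\tilde O(\cdot)$. Inequalities between functions are pointwise, $\|\cdot\|_\infty$ is the largest absolute value of a function, and $\langle\cdot,\cdot\rangle$ is the inner product over actions. Numbered results of \cite{fei} refer to its arXiv version.

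\section{Preliminaries}

\subsection{Episodic MDPs and dynamic regret}

The MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, a horizon $H$ and unknown transition kernels $\cP_h(\cdot\mid s,a)$. We take $A\ge2$, since otherwise there is no regret. There are $K$ episodes, and we put $T=KH$ and $d=SA$.

Before episode $k$, an adversary who knows the past selects an initial state $s_1^k$ and rewards $r_h^k:\cS\times\cA\to[0,1]$ for $h\in[H]$. The agent follows a policy $\pi^k$ computed from earlier episodes, so that $a_h^k\sim\pi_h^k(\cdot\mid s_h^k)$ and $s_{h+1}^k\sim\cP_h(\cdot\mid s_h^k,a_h^k)$. By the end of the episode it has seen the functions $r_h^k$ in full.

Let $(\PP_hf)(s,a)=\sum_{s'}\cP_h(s'\mid s,a)f(s')$. The values of a policy $\pi$ in episode $k$ are determined by the Bellman equation
\begin{equation}\label{eq:bellman}
Q_h^{\pi,k}=r_h^k+\PP_hV_{h+1}^{\pi,k},\qquad
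V_h^{\pi,k}(s)=\langle Q_h^{\pi,k}(s,\cdot),\pi_h(\cdot\mid s)\rangle,\qquad V_{H+1}^{\pi,k}=0.
\end{equation}
Let $\pi^{*,k}$ be an optimal policy for episode $k$, with values $Q_h^{*,k}$ and $V_h^{*,k}$. The dynamic regret is
\[
\dreg(K)=\sum_{k\in[K]}\big(V_1^{*,k}-V_1^{\pi^k,k}\big)(s_1^k).
\]
Values lie in $[0,H]$, so $\dreg(K)\le T$ always. Our upper bounds do not use the optimality of $\pi^{*,k}$, and hold simultaneously for all comparator sequences.

\subsection{Model assumptions}

Assumption 1 of \cite{fei} asks that the kernel $\sum_a\pi_h(a\mid s)\cP_h(\cdot\mid s,a)$ be Lipschitz in the policy for the $\ell_1$ norm. By the triangle inequality this always holds with constant $1$, and we will not need it.

Non-stationarity is measured as in \cite{fei}. Let $p_h^k=\max_s\|\pi_h^{*,k}(\cdot\mid s)-\pi_h^{*,k-1}(\cdot\mid s)\|_1$ for $k\ge2$, and $p_h^1=0$. Define
\[
P_T=\sum_{k\in[K]}\sum_{h\in[H]}p_h^k,\qquad
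D_T=\sum_{k=2}^K\sum_{h\in[H]}\|Q_h^k-Q_h^{k-1}\|_\infty^2,
\]
where $Q^k$ is the estimate that the algorithm computes at the end of episode $k$.

\section{Algorithms}

Given $\tau\in[K]$, cut $[K]$ into $L=\lceil K/\tau\rceil$ consecutive \emph{periods} of $\tau$ episodes, the last one possibly shorter. The algorithms restart at the beginning of each period. They call the subroutine EvaluatePolicy of Appendix~\ref{sec:eval}, which solves \eqref{eq:bellman} with empirical transitions and an exploration bonus of scale $\beta$. Its regularization factor is $\lambda=1$, as in both theorems of \cite{fei}.

\subsection{POWER}

Algorithm~\ref{alg:power} is \cite[Algorithm 1]{fei}, with the multiplicative update unrolled back to the last restart. A restart resets the policy but keeps the transition data.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require Step size $\alpha$, period length $\tau$, bonus scale $\beta$
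\For{each period $I$ and each episode $k\in I$, in order}
\State Set $\pi_h^k(a\mid s)\propto\exp\big\{\alpha\sum_{j\in I,\,j<k}Q_h^j(s,a)\big\}$ for all $h,s,a$\label{line:update}
\State Follow $\pi^k$ from $s_1^k$ and observe $r^k$
\State $(Q^k,V^k)\leftarrow\text{EvaluatePolicy}(k,r^k,\pi^k)$
\EndFor
\end{algorithmic}
\caption{POWER}\label{alg:power}
\end{algorithm}

\subsection{POWER++}

As printed in \cite[Algorithm 2]{fei}, POWER++ replaces Line~\ref{line:update} by
\begin{equation}\label{eq:printed}
\pi_h^{k-1/2}\propto\pi_h^{k-1}\exp\{\alpha Q_h^{k-1}\},\qquad
\pi_h^{k}\propto\pi_h^{k-1}\exp\{\alpha Q_h^{k-1/2}\}.
\end{equation}
Here $Q^{k-1/2}$ is returned by $\text{EvaluatePolicy}(k,r^{k-1},\pi^{k-1/2})$, with $r^0=0$. At a restart, the uniform policy and the zero function stand in for $\pi^{k-1}$ and $Q^{k-1}$ in \eqref{eq:printed}.

The analysis in \cite{fei} treats \eqref{eq:printed} as optimistic mirror descent \cite{rakhlin,syrgkanis}. The two differ: for $H=1$, rule \eqref{eq:printed} is the ordinary exponential weights update. Optimistic mirror descent with prediction $Q^{k-1}$ is
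\begin{equation}\label{eq:corrected}
\pi_h^k(a\mid s)\propto\exp\Big\{\alpha\sum_{j\in I,\,j<k}Q_h^j(s,a)+\alpha Q_h^{k-1}(s,a)\Big\},
\end{equation}
where the prediction is kept across restarts and $\pi^1$ is uniform. By \emph{corrected POWER++} we mean Algorithm~\ref{alg:power} with \eqref{eq:corrected} in Line~\ref{line:update}.

\section{Main results}

Let $\Pi_{[1,K]}(x)$ be the point of the interval $[1,K]$ nearest to $x$, and read $x/0$ as $\infty$. Let $J_T$ be the number of periods within which the initial state is not constant. Thus $J_T=0$ for a fixed initial state. For $\delta\in(0,1]$ we write $\ell=\log(dT/\delta)$, and note that $\ell\ge\log2$.

\begin{thm}[Upper bound for POWER]\label{thm:power}
Let $\delta\in(0,1]$ and $\beta=C_\beta H\sqrt{S\ell}$, where $C_\beta\ge3$ is a universal constant. For any $\alpha>0$ and $\tau\in[K]$, with probability at least $1-\delta$, Algorithm~\ref{alg:power} satisfies
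\begin{equation}\label{eq:master}
\dreg(K)\le7C_\beta\sqrt{H^3S^2AT\ell^2}+\frac{LH\log A}{\alpha}+\frac{\alpha KH^3}{8}+\tau H(P_T+J_T).
\end{equation}
In particular, fix $P\ge0$ and choose $\alpha=\sqrt{\frac{L\log A}{KH^2}}$ and $\tau=\Pi_{[1,K]}\Big(\Big\lfloor\big(\frac{T\sqrt{\log A}}{HP}\big)^{2/3}\Big\rfloor\Big)$. On the same event, if $P_T+J_T\le HP$, then
\[
\dreg(K)\lesssim\sqrt{H^3S^2AT\ell^2}+
\begin{cases}
\sqrt{H^3T\log A}, & \text{if } P\le\sqrt{\frac{\log A}{K}},\\[2pt]
\big(H^2T\sqrt{\log A}\big)^{2/3}P^{1/3}, & \text{if }\sqrt{\frac{\log A}{K}}\le P\le K\sqrt{\log A},\\[2pt]
H^2P, & \text{if } P\ge K\sqrt{\log A}.
\end{cases}
\]
\end{thm}

Appendix~\ref{sec:proof_power} contains the proof. For a fixed initial state, $P$ may be $P_T$ or any upper bound on it, and we recover \cite[Theorem 1]{fei} with the same parameters, powers and logarithms. The last threshold is specified there only up to a constant. This makes no difference, because the last two expressions have the same order when $P$ has order $K\sqrt{\log A}$.

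Changing one inequality in the proof gives the second bound.

\begin{thm}[Upper bound for corrected POWER++]\label{thm:powerpp}
Let $\delta$ and $\beta$ be as in Theorem~\ref{thm:power}. Fix $P\ge0$ and $D>0$, and run corrected POWER++ with $\alpha=\sqrt{\frac{LH\log A}{D}}$ and $\tau=\Pi_{[1,K]}\Big(\Big\lfloor\big(\frac{\sqrt{DT\log A}}{H^2P}\big)^{2/3}\Big\rfloor\Big)$. With probability at least $1-\delta$, if $P_T+J_T\le HP$ and $D_T\le D$, then
\[
\dreg(K)\lesssim\sqrt{H^3S^2AT\ell^2}+
\begin{cases}
\sqrt{DH\log A}, & \text{if } P\le\sqrt{\frac{D\log A}{K^2H^3}},\\[2pt]
\big(H\sqrt{DT\log A}\big)^{2/3}P^{1/3}, & \text{if }\sqrt{\frac{D\log A}{K^2H^3}}\le P\le\frac{\sqrt{DT\log A}}{H^2},\\[2pt]
H^2P, & \text{if } P\ge\frac{\sqrt{DT\log A}}{H^2}.
\end{cases}
\]
\end{thm}

This is proved in Appendix~\ref{sec:proof_powerpp}. Our statements depart from those of \cite{fei} through the term $J_T$ and the rule \eqref{eq:corrected}. The next result, proved in Appendix~\ref{sec:proof_counter}, shows that a correction is needed in both places.

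\begin{prop}[Counterexamples]\label{prop:counter}
There is an MDP with $S=A=H=2$, rewards that do not depend on $k$, and $P_T=0$, such that the following hold for all $\alpha,\beta>0$.
\begin{itemize}
\item[(a)] For even $K$ and a sequence of initial states that changes once, POWER with $\tau=K$ has $\dreg(K)\ge K/16$ on every run.
\item[(b)] For a fixed initial state, POWER++ with the printed rule \eqref{eq:printed} and $\tau=1$ has $D_T\le5$ on every run, and $\dreg(K)\ge K/8-16\beta^2$ with probability at least $3/4$.
\end{itemize}
\end{prop}

Take $\delta=1/2$. In case (a), \cite[Theorem 1]{fei} prescribes $\tau=K$ and, read with arbitrary initial states, asserts a regret of $O(\sqrt K\log K)$. The step that fails is in the proof of \cite[Lemma 3]{fei}, where a sum over $k$ is telescoped under an expectation conditioned on $s_1=s_1^k$. Here $\tau HJ_T=2K$, so this term of \eqref{eq:master} has the right order in the example. A fixed initial state is assumed explicitly in later work such as \cite{zhong,jonckheere,tiapkin}.

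In case (b), apply \cite[Theorem 2]{fei} with the upper bounds $\sqrt K$ for $P_T$ and $5$ for $D_T$, as its statement permits. It prescribes $\tau=1$ and $\beta^2=O(\log K)$, and again asserts a regret of $O(\sqrt K\log K)$.

\paragraph{Technical highlights.}
For a period $I$, the proof follows the single number
\[
\Delta_h=\max_{s\in\cS}\sum_{k\in I}\big(V_h^{*,k}-V_h^k\big)(s).
\]
The order of the maximum and the sum matters. Exponential weights controls the sum over $I$ at each fixed state, and $\PP_h$ averages such sums without increasing their maximum. This gives
\[
\Delta_h\le\Delta_{h+1}+(\text{regret of exponential weights on }I)+\tau H\sum_{k\in I}p_h^k.
\]
The comparator is frozen only in its choice of action at step $h$. Its drift at later steps is already contained in $\Delta_{h+1}$, so we never ask which states it visits.

\paragraph{Comparison with existing results.}
The recursion, Lemma~\ref{lem:period} below, does the work of Lemmas 2--6 of \cite{fei} and of the comparator's half of their Lemma 1. These are a value difference identity, a KL descent inequality, two separate drift estimates, a perturbation bound for products of kernels, and their assembly. The drift term becomes $\tau HP_T$ instead of $\tau H^2P_T$. On the statistical side, \cite{fei} imports a uniform concentration lemma and the elliptical potential lemma, and uses two martingale differences per step. We use the vertices of a cube, the sum $\sum_n n^{-1/2}$, and one martingale difference per episode.

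The shortest alternative that we can assemble from the literature freezes the comparator on each period, applies the extended value difference lemma \cite[Lemma 1]{shani}, and pays for the freezing with the occupancy measure bound of \cite[Lemma 6]{zhao}. That route also saves the factor $H$. However, each of those two lemmas needs its own induction over the horizon, and the expert bound and the statistical estimates are still required. The three lines of \eqref{eq:recursion} replace both lemmas and their proofs.

\newpage
\appendix
\appendixpage

\section{Implementation of EvaluatePolicy}\label{sec:eval}

Let $N_h^k(s,a)$ be the number of episodes $t<k$ with $(s_h^t,a_h^t)=(s,a)$. The call $\text{EvaluatePolicy}(k,r^k,\pi^k)$ sets $V_{H+1}^k=0$ and computes, for $h=H,\dots,1$,
\begin{gather*}
w_h^k(s,a)=\frac{1}{N_h^k(s,a)+1}\sum_{t<k:\,(s_h^t,a_h^t)=(s,a)}V_{h+1}^k(s_{h+1}^t),\qquad
\Gamma_h^k(s,a)=\frac{\beta}{\sqrt{N_h^k(s,a)+1}},\\
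Q_h^k=r_h^k+\min\{w_h^k+\Gamma_h^k,\,H-h\},\qquad
V_h^k(s)=\langle Q_h^k(s,\cdot),\pi_h^k(\cdot\mid s)\rangle.
\end{gather*}
Other rewards and policies are evaluated by the same formulas. This is \cite[Algorithm 3]{fei} with $\lambda=1$, whose Gram matrix is diagonal with entries $N_h^k(s,a)+1$. Both $Q_h^k$ and $V_h^k$ take values in $[0,H-h+1]$.

\section{Proofs of technical lemmas}\label{sec:lemmas}

We use two textbook facts \cite[Appendix A.1]{cbl}.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $X$ takes values in an interval of length $c$, then $\log\E e^{\alpha X}\le\alpha\E X+\alpha^2c^2/8$.
\item \emph{The Azuma--Hoeffding inequality.} Let $(\cF_i)$ be a filtration and let $X_i\in[0,c]$ be $\cF_{i+1}$-measurable. Then each of the two sums $\pm\sum_{i\in[n]}(X_i-\E[X_i\mid\cF_i])$ exceeds $t>0$ with probability at most $\exp(-2t^2/(nc^2))$.
\end{itemize}
Throughout this appendix, $\beta\ge3H\sqrt{S\ell}$.

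\subsection{Regret decomposition}

Adding and subtracting the estimated values gives
\begin{equation}\label{eq:decomp}
\dreg(K)=\underbrace{\sum_{k\in[K]}\big(V_1^{*,k}-V_1^k\big)(s_1^k)}_{R_1}
+\underbrace{\sum_{k\in[K]}\big(V_1^k-V_1^{\pi^k,k}\big)(s_1^k)}_{R_2}.
\end{equation}
Define the error $b_h^k$ by
\begin{equation}\label{eq:b}
Q_h^k=r_h^k+b_h^k+\PP_hV_{h+1}^k.
\end{equation}
We will show that $0\le b_h^k\le2\Gamma_h^k$ with high probability. The lower bound controls $R_1$, and the upper bound controls $R_2$.

\subsection{Performance over one period}

\begin{lem}\label{lem:period}
Suppose that $b_h^k\ge0$ for all $k,h$. Then, for every period $I$,
\[
\max_{s\in\cS}\sum_{k\in I}\big(V_1^{*,k}-V_1^k\big)(s)
\le\frac{H\log A}{\alpha}+\frac{\alpha H^3|I|}{8}+\tau H\sum_{k\in I}\sum_{h\in[H]}p_h^k.
\]
\end{lem}

\begin{proof}
Fix $h$ and $s$, and let $Z_k=\sum_a\exp\{\alpha\sum_{j\in I,\,j<k}Q_h^j(s,a)\}$. For $k\in I$, Hoeffding's lemma gives
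\begin{equation}\label{eq:onestep}
\log\frac{Z_{k+1}}{Z_k}=\log\E_{a\sim\pi_h^k(\cdot\mid s)}\,e^{\alpha Q_h^k(s,a)}\le\alpha V_h^k(s)+\frac{\alpha^2H^2}{8}.
\end{equation}
Sum over $k\in I$. The first $Z_k$ equals $A$ and the last is at least each of its terms, so
\begin{equation}\label{eq:hedge}
\max_{a\in\cA}\sum_{k\in I}Q_h^k(s,a)\le\sum_{k\in I}V_h^k(s)+\varepsilon,
\qquad\varepsilon=\frac{\log A}{\alpha}+\frac{\alpha H^2|I|}{8}.
\end{equation}

Now let $\Delta_h=\max_{s'}\sum_{k\in I}(V_h^{*,k}-V_h^k)(s')$ and $p_h=\sum_{k\in I}p_h^k$. Let $\nu=\pi_h^{*,k_0}(\cdot\mid s)$, where $k_0$ is the first episode of $I$. Then
\begin{equation}\label{eq:recursion}
\begin{aligned}
\sum_{k\in I}V_h^{*,k}(s)
&\le\Big\langle\sum_{k\in I}Q_h^{*,k}(s,\cdot),\nu\Big\rangle+\tau Hp_h\\
&\le\Big\langle\sum_{k\in I}Q_h^{k}(s,\cdot),\nu\Big\rangle+\Delta_{h+1}+\tau Hp_h\\
&\le\sum_{k\in I}V_h^k(s)+\varepsilon+\Delta_{h+1}+\tau Hp_h.
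\end{aligned}
\end{equation}
The first line uses $\|\pi_h^{*,k}(\cdot\mid s)-\nu\|_1\le p_h$ and $0\le Q_h^{*,k}\le H$. The second holds because \eqref{eq:bellman}, \eqref{eq:b} and $b_h^k\ge0$ give $\sum_{k\in I}(Q_h^{*,k}-Q_h^k)\le\PP_h\sum_{k\in I}(V_{h+1}^{*,k}-V_{h+1}^k)\le\Delta_{h+1}$. The third is \eqref{eq:hedge}.

Since $s$ was arbitrary, $\Delta_h\le\Delta_{h+1}+\varepsilon+\tau Hp_h$. Sum over $h$ and use $\Delta_{H+1}=0$.
\end{proof}

\subsection{Model prediction error}

\begin{lem}\label{lem:error}
With probability at least $1-\delta/2$, we have $0\le b_h^k\le2\Gamma_h^k$ for all $k,h$.
\end{lem}

\begin{proof}
For each $(h,s,a)$, draw independent states $y_1,\dots,y_K\sim\cP_h(\cdot\mid s,a)$ in advance, and let the $i$-th visit to $(s,a)$ at step $h$ lead to $y_i$. This does not change the law of the interaction. For fixed $n\in[K]$ and $f\in\{0,H\}^{\cS}$, the Azuma--Hoeffding inequality shows that
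\begin{equation}\label{eq:conc}
\Big|\sum_{i\in[n]}\big(f(y_i)-(\PP_hf)(s,a)\big)\Big|\le\frac\beta2\sqrt n
\end{equation}
fails with probability at most $2e^{-\beta^2/(2H^2)}\le2e^{-4S\ell}$. There are $2^SdT$ choices of $(f,h,s,a,n)$, and $e^{4S\ell}\ge2^{4S-1}e^\ell\ge2^{S+2}dT/\delta$. Hence \eqref{eq:conc} holds for all of them with probability at least $1-\delta/2$.

The left side of \eqref{eq:conc} is convex in $f$, so on this event the inequality holds on the whole cube $[0,H]^{\cS}$. It is trivial for $n=0$. Taking $f=V_{h+1}^k$ and $n=N_h^k(s,a)$, and using $H\le\beta/2$, we get
\[
\big|w_h^k-\PP_hV_{h+1}^k\big|(s,a)\le\frac{\beta\sqrt n/2+H}{n+1}\le\Gamma_h^k(s,a).
\]
Thus $w_h^k+\Gamma_h^k$ lies between $\PP_hV_{h+1}^k$ and $\PP_hV_{h+1}^k+2\Gamma_h^k$. So does its minimum with $H-h$, because $\PP_hV_{h+1}^k\le H-h$.
\end{proof}

\subsection{Martingale bound}

\begin{lem}\label{lem:mtg}
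With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:error} holds and $R_2\le7\beta H\sqrt{dK\ell}$.
\end{lem}

\begin{proof}
Let $X_k=\sum_h\Gamma_h^k(s_h^k,a_h^k)\in[0,\beta H]$. Let $\cF_k$ be generated by the first $k-1$ episodes together with $s_1^k$ and $r^k$, so that it determines $\pi^k$ and $\Gamma^k$. By \eqref{eq:b}, $V^k$ is the true value function of $\pi^k$ for the rewards $r^k+b^k$. Values are linear and monotone in the rewards, so on the event of Lemma~\ref{lem:error},
\[
\big(V_1^k-V_1^{\pi^k,k}\big)(s_1^k)\le2\,\E[X_k\mid\cF_k].
\]
By the Azuma--Hoeffding inequality, $\sum_k\E[X_k\mid\cF_k]\le\sum_kX_k+\beta H\sqrt{K\ell}$, except with probability $e^{-2\ell}\le\delta/2$. The $n$-th visit to $(s,a)$ at step $h$ has bonus $\beta/\sqrt n$, so the Cauchy--Schwarz inequality gives
\[
\sum_{k\in[K]}X_k\le2\beta\sum_{h,s,a}\sqrt{N_h^{K+1}(s,a)}\le2\beta H\sqrt{dK}.
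\]
Therefore $R_2\le2\beta H\sqrt K(2\sqrt d+\sqrt\ell)\le7\beta H\sqrt{dK\ell}$, using $d\ge2$ and $\ell\ge\log2$.
\end{proof}

\section{Proof of Theorem \ref{thm:power}}\label{sec:proof_power}

Work on the event of Lemma~\ref{lem:mtg}, where $R_2\le7C_\beta\sqrt{H^3S^2AT\ell^2}$. Lemma~\ref{lem:period} bounds the contribution to $R_1$ of each period with a constant initial state. Each of the other $J_T$ periods contributes at most $\tau H$. Adding these bounds in \eqref{eq:decomp} proves \eqref{eq:master}.

It remains to substitute the parameters. Put $B=H^2K\sqrt{\log A}$ and $x=(B/(H^2P))^{2/3}$, so that $\tau=\Pi_{[1,K]}(\lfloor x\rfloor)$ and $H^2P=Bx^{-3/2}$. Since $L\le2K/\tau$ and $P_T+J_T\le HP$, the last three terms of \eqref{eq:master} add up to at most a constant times
\begin{equation}\label{eq:tuning}
\frac{B}{\sqrt\tau}+\frac{B\tau}{x^{3/2}}\le
\begin{cases}
2B/\sqrt K, & \text{if }x\ge K,\text{ where }\tau=K,\\
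3B/\sqrt x=3B^{2/3}(H^2P)^{1/3}, & \text{if }1\le x\le K,\text{ where }x/2\le\tau\le x,\\
2H^2P, & \text{if }x\le1,\text{ where }\tau=1.
\end{cases}
\end{equation}
These are the three cases of the theorem. \qed

\section{Proof of Theorem \ref{thm:powerpp}}\label{sec:proof_powerpp}

The form of the policy update was used only in \eqref{eq:onestep}. Keep the same $Z_k$. For $k\ge2$, write $q=Q_h^k(s,\cdot)$ and $m=Q_h^{k-1}(s,\cdot)$, and let $\E$ denote the average over $\pi_h^k(\cdot\mid s)$. Under rule \eqref{eq:corrected},
\[
\log\frac{Z_{k+1}}{Z_k}=\log\E e^{\alpha(q-m)}-\log\E e^{-\alpha m}
\le\alpha V_h^k(s)+\frac{\alpha^2}{2}\|Q_h^k-Q_h^{k-1}\|_\infty^2,
\]
by Hoeffding's lemma for the first term and Jensen's inequality for the second. For $k=1$ we use $\log(Z_2/Z_1)\le\alpha H\le\alpha V_h^1(s)+\alpha H$. So \eqref{eq:hedge} holds at every state with $\varepsilon$ replaced by
\[
\varepsilon_h=\frac{\log A}{\alpha}+\frac\alpha2\sum_{k\in I,\,k\ge2}\|Q_h^k-Q_h^{k-1}\|_\infty^2+H\cdot\mathbf 1\{1\in I\}.
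\]
The rest of the argument is unchanged, and gives \eqref{eq:master} with $\alpha D_T/2+H^2$ in place of $\alpha KH^3/8$. The term $H^2$ is absorbed by $\sqrt{H^3S^2AT\ell^2}$. If $D_T\le D$, the choice of $\alpha$ gives
\[
\frac{LH\log A}{\alpha}+\frac{\alpha D_T}{2}\le\frac32\sqrt{DLH\log A}\le\frac{3B}{\sqrt\tau},
\qquad B=\sqrt{DT\log A}.
\]
With this $B$ and $x=(B/(H^2P))^{2/3}$, we again have $\tau=\Pi_{[1,K]}(\lfloor x\rfloor)$, and \eqref{eq:tuning} gives the three cases. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{sec:proof_counter}

Let $\cS=\cA=\{0,1\}$ and $H=2$. Action $a$ always leads to state $a$, and the rewards in every episode are
\[
r_1(s,a)=\tfrac34(1-a),\qquad r_2(s,a)=sa.
\]
Always playing $1$ is optimal from every state and step, and earns $1$ per episode. We take this policy as $\pi^{*,k}$, so $P_T=0$. An episode that begins with action $0$ earns $3/4$. Call episode $k$ \emph{bad} if $\pi_1^k(0\mid s_1^k)\ge1/2$. A bad episode has regret at least $1/8$, and no episode has negative regret.

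\paragraph{Part (a).}
Let $s_1^k=0$ for $k\le K/2$ and $s_1^k=1$ afterwards. Put $g^k=Q_1^k(1,0)-Q_1^k(1,1)$. For $k\le K/2$, state $1$ has not been visited at step $1$. Both actions then have the same estimated continuation value, so $g^k=3/4$. Estimated continuation values lie in $[0,1]$, so $g^k\ge-1/4$ for all $k$. Hence $\sum_{j<k}g^j\ge3K/8-K/8>0$ for every $k>K/2$. As there is only one period, the last $K/2$ episodes are all bad.

\paragraph{Part (b).}
Let $s_1^k=0$ for all $k$. Every episode begins with a restart, so $\pi^{k-1/2}$ is uniform and $\pi_h^k\propto\exp\{\alpha Q_h^{k-1/2}\}$. The policy $\pi^1$ is uniform, so episode $1$ is bad. For $k\ge2$ we have $Q_2^{k-1/2}=r_2$, and the uniform policy has value $1/2$ at state $1$ and step $2$. Therefore
\[
Q_1^{k-1/2}(0,0)\ge\frac34,\qquad Q_1^{k-1/2}(0,1)\le\frac12+\frac{\beta}{\sqrt{N_1^k(0,1)+1}}.
\]
An episode that is not bad must thus have $N_1^k(0,1)+1<16\beta^2$, and it increases this count with conditional probability more than $1/2$. So the expected number of such episodes is at most $32\beta^2$. By Markov's inequality, with probability at least $3/4$ there are at most $128\beta^2$ of them, and then $\dreg(K)\ge K/8-16\beta^2$.

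Finally we bound $D_T$. Neither $Q_2^k=r_2$ nor $Q_1^k(1,\cdot)$ depends on $k$. For $k\ge2$ we have $\pi_2^k\propto e^{\alpha r_2}$, so $V_2^k$ is a fixed function $v\ge0$, and
\[
Q_1^k(0,a)=r_1(0,a)+\psi_a\big((N_1^k(0,a)+1)^{-1/2}\big),\qquad
\psi_a(u)=\min\{(1-u^2)v(a)+\beta u,\,1\}.
\]
Each $\psi_a:[0,1]\to[0,1]$ is concave, so its total variation is at most $2$, and its argument is monotone in $k$. All increments are at most $1$ in absolute value. Hence the terms of $D_T$ with $k\ge3$ add up to at most $4$, and the term with $k=2$ is at most $1$. \qed

\end{document}
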